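# Sharp Posterior Contraction Rates at Every Distribution under Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Bayesian Histogram posterior on $[0,1]^d$ is as close to the true distribution in Wasserstein-$p$ distance as the empirical measure is, up to an absolute constant factor and an explicit bias. This holds for every true distribution, sample size, dimension and $p\in[1,\infty]$. It also holds for Dirichlet process posteriors on any Polish space. For finite $p$ we prove a matching lower bound for the histogram. As a consequence we sharpen the rates of Jacobs, Patel, Bhattacharya and Pati to their optimal order, with the exact constant when $d<2p$.

## 1 Introduction

For probability measures $\mu,\nu$ on a Polish metric space $(\mathcal X,\rho)$ and $1\le p\le\infty$, the Wasserstein distance is

$$W_p(\mu,\nu):=\inf_{\gamma}\|\rho\|_{L^p(\gamma)},\tag{1}$$

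where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. We consider estimating an arbitrary distribution $P_0$ under this loss from an i.i.d. sample $Y_1,\dots,Y_n$, mainly on the Euclidean cube $[0,1]^d$.

The error of the empirical measure $\hat P_n$ has been studied at length. Its worst-case order is $n^{-1/\max(d,2p)}$, up to a logarithm when $d=2p$ (Fournier & Guillin, 2015), and no estimator has a better worst case (Singh & Póczos, 2018). At a given $P_0$ the error can be far smaller. This happens when the support is low dimensional (Boissard & Le Gouic, 2014; Weed & Bach, 2019) and when mass is spread evenly. For the uniform law in dimension $d\ge3$, the error is of order $n^{-1/d}$ for every finite $p$ (Goldman & Trevisan, 2021). Feldman et al. (2024) argue that Wasserstein estimators should therefore be judged at each distribution separately.

Bayesian results have mostly concerned large classes. Chae et al. (2021) treat the real line, and Camerlenghi et al. (2022) treat non-dominated models. Jacobs et al. (2025) prove that a Bayesian Histogram contracts at the minimax rate times a power of $\log n$, for every $d$ and finite $p$, in a strong uniform sense. Passeggeri et al. (2026, Section 5.3) show that the Dirichlet process posterior attains the Fournier–Guillin bounds in mean; see also Menicucci et al. (2026) for $p=1$. Worst-case rates in mean without logarithms are thus already known for the Dirichlet process when $d\ne2p$. These results do not identify the rate at a given $P_0$.

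A posterior draw is essentially the sample reweighted by independent exponential variables, so it is natural to compare it with $\hat P_n$. The usual multiplier inequalities (Ledoux & Talagrand, 1991; Præstgaard & Wellner, 1993) do not give a comparison up to constants. They involve all sample sizes below $n$, and they apply to norms, which excludes $W_p$ for $p>1$. For general norms the comparison is false. If $P_0$ is uniform on $n$ points, the largest error in a point mass is of order $\log n/(n\log\log n)$ for $\hat P_n$, while the largest of the normalized exponential weights is of order $\log n/n$.

### 1.1 Contributions

Theorem 1 shows that the comparison does hold for Wasserstein distances. For the posterior $\Pi_n$ it implies

$$\tfrac14\big(\mathbb E W_p(\hat P_n,P_0)-h_n\big)\le\mathbb E\int W_p(P,P_0)\,\Pi_n(\mathrm dP)\le C\,\mathbb E W_p(\hat P_n,P_0)+\beta_n(P_0).$$

Here $\beta_n(P_0)\le h_n$ are explicit bias terms, and $C$ depends on none of $P_0,n,d,p$. The theorem itself holds for each data set. It has three consequences.

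1. Above the bias level, the posterior contracts at a given rate at $P_0$ if and only if $\hat P_n$ converges at that rate.
2. The main theorem of Jacobs et al. (2025) improves for every $d$ and $p$, and the new rates are optimal for this posterior.
3. At particular distributions the gain is polynomial. For a positive Lipschitz density with $d=3$ and $p=10$, the rate is $n^{-1/3}$, where the Bayesian results above give at best $n^{-1/20}$. We also obtain rates under $W_\infty$.

Section 2 describes the model and Section 3 the notions of contraction. Section 4 states the results and derives the main theorem from auxiliary lemmas. Section 5 discusses the prior and gives examples. Section 6 proves the lemmas, Section 7 concludes, and the Appendix proves the corollaries.

## 2 Bayesian Histogram

### 2.1 General Notations

Let $\mathcal P_d$ be the set of Borel probability measures on $[0,1]^d$, and let $[N]=\{1,\dots,N\}$. The letters $C,c$ denote positive absolute constants whose values may change. Constants hidden in $\lesssim$ may depend on $d$ and $p$, and on $P_0$ when it is fixed. For a random variable $X$, put $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

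We also use (1) for finite measures of equal mass. The triangle inequality still holds, and $W_p^p$ is jointly convex and homogeneous of degree one. For probability measures, $W_p\uparrow W_\infty$ as $p\to\infty$ (Givens & Shortt, 1984).

We write $\mathrm{DP}(aQ)$ for the Dirichlet process with mean $Q$ and concentration $a$. Its basic properties are in Ghosal & van der Vaart (2017, Chapter 4).

### 2.2 Bayesian Histogram Model Definition

Divide $[0,1]^d$ into $b_n^d$ congruent cubes, called bins, where $b_n$ is any positive integer. A histogram is a distribution with constant density on each bin. Give its bin masses a Dirichlet prior with arbitrary positive parameters $\alpha_j$. Under the posterior $\Pi_n$ the masses are Dirichlet with parameters $\alpha_j^*=\alpha_j+\#\{i:Y_i\in\text{bin }j\}$.

Let $G_n$ be the prior mean histogram, $A_n=\sum_j\alpha_j$ and $\lambda_n=A_n/(n+A_n)$. The bias terms are

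$$\beta_n(P_0):=\frac{\sqrt d}{b_n}+W_p\big((1-\lambda_n)P_0+\lambda_nG_n,\,P_0\big),\qquad h_n:=\frac{\sqrt d}{b_n}+\sqrt d\,(10\lambda_n)^{1/p}.$$

By convexity, $\beta_n(P_0)\le h_n$. Assumptions 1 and 2 of Jacobs et al. (2025) take $b_n\asymp n^{1/\max(d,2p)}$ and $A_n\lesssim n^{1-p/\max(d,2p)}$, which gives $h_n\lesssim n^{-1/\max(d,2p)}$.

## 3 Notions of Posterior Contraction

The first notion concerns one distribution. The second, due to Jacobs et al. (2025), is uniform over $\mathcal P_d$.

**Definition 1.** A positive sequence $\epsilon_n$ is a posterior contraction rate (PCR) *at $P_0$*, in probability or almost surely, if $\Pi_n(W_p(P,P_0)\ge M_n\epsilon_n)\to0$ in that sense for every $M_n\to\infty$.

**Definition 2.** A sequence $\epsilon_n$ is a *minimax-conscious PCR* if there are $z_n\to0$ and a summable sequence $\delta_n\lesssim\epsilon_n$ such that, for all large $n$,

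$$\sup_{P_0\in\mathcal P_d}\mathbb P_{P_0}\Big(\Pi_n\big(W_p(P,P_0)\ge\epsilon_n\big)>z_n\Big)\le\delta_n.$$

Our benchmark is a quantile of the error of the empirical measure:

$$r_n(P_0):=\min\big\{r\in[0,\infty]:\ \mathbb P_{P_0}\big(W_p(\hat P_n,P_0)\le r\big)\ge7/8\big\}.$$

Markov's inequality gives $r_n(P_0)\le8\,\mathbb EW_p(\hat P_n,P_0)$. We put $\bar r_n:=\sup_{P_0\in\mathcal P_d}r_n(P_0)$.

## 4 Posterior Contraction Results

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $n,d,b_n$, all prior parameters, all $p\in[1,\infty]$, all $P_0\in\mathcal P_d$ and every data set $Y_1,\dots,Y_n\in[0,1]^d$.*

*(a) For every finite $q\in[1,p]$,*

$$\Big(\int W_p^q(P,P_0)\,\Pi_n(\mathrm dP)\Big)^{1/q}\le W_p(\hat P_n,P_0)+Cq\,r_n(P_0)+\beta_n(P_0).$$

*(b) $\Pi_n\big(W_p(P,P_0)\ge W_p(\hat P_n,P_0)-h_n\big)\ge1/4$.*

*Part (a) also holds on every Polish metric space for the posterior of a $\mathrm{DP}(A_nG_n)$ prior, with the term $\sqrt d/b_n$ removed from $\beta_n$.*

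Part (b) is informative only for finite $p$. Together the two parts characterize the contraction rates at each distribution.

**Corollary 1.** *Fix $P_0\in\mathcal P_d$ and let $\epsilon_n\gtrsim h_n$. Then $\epsilon_n$ is a PCR at $P_0$ in probability (respectively, almost surely) if and only if $W_p(\hat P_n,P_0)/\epsilon_n$ is bounded in probability (respectively, almost surely). The "if" direction needs only $\epsilon_n\gtrsim\beta_n(P_0)$.*

They also determine the best uniform rate for every choice of bins and prior.

**Corollary 2.** *Let $p<\infty$ and $\epsilon_n^*:=\bar r_n+(\log n/n)^{1/2p}+h_n$.*

*(a) For a large enough constant $C_0(d,p)$, the sequence $C_0(d,p)\epsilon_n^*$ is a minimax-conscious PCR for $\Pi_n$. Every minimax-conscious PCR for $\Pi_n$ satisfies $\limsup\epsilon_n/\epsilon_n^*>0$.*

*(b) Suppose $d<2p$ and $h_n=o((\log n/n)^{1/2p})$. Then $\chi\sqrt d\,\big(\frac{\log n}{2n}\big)^{1/2p}$ is a minimax-conscious PCR for $\Pi_n$ for every $\chi>1$ and for no $\chi<1$.*

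*(c) No sequence of posteriors, from any model, has a minimax-conscious PCR that is $o((\log n/n)^{1/2p})$.*

By Fournier & Guillin (2015, Theorem 1), $\bar r_n\lesssim n^{-1/\max(d,2p)}$, with an extra factor $\log^{1/p}n$ if $d=2p$. Under the assumptions of Jacobs et al. we obtain the following minimax-conscious rates. Their exponent $\gamma$ must exceed $1$.

| Regime | Jacobs et al., Theorem 1 | Corollary 2 |
|---|---|---|
| $d<2p$ | $n^{-1/2p}\log^{\gamma/p}n$ | $n^{-1/2p}\log^{1/2p}n$, with the exact constant |
| $d=2p$ | $n^{-1/2p}\log^{(1+\gamma)/p}n$ | $\bar r_n+(\log n/n)^{1/2p}\lesssim n^{-1/2p}\log^{1/p}n$ |
| $d>2p$ | $n^{-1/d}\log^{\gamma/p}n$ | $n^{-1/d}$ |

No posterior improves the order in the first row, by part (c). None improves it in the last row, by Lemma 1 of Jacobs et al. and the minimax lower bound. The middle row is optimal for $\Pi_n$, but we do not determine the order of $\bar r_n$ there.

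We use three auxiliary lemmas. The first is the main step. It says that if two random halves of a point set are usually close, then a Dirichlet reweighting moves the set by a comparable distance. The second transfers this to Dirichlet processes. The third is needed only for Corollary 2.

**Lemma 1.** *Let $1\le q\le p<\infty$, let $N$ be even, and let $x_1,\dots,x_N$ be points of a metric space. Put $\mu_S=|S|^{-1}\sum_{i\in S}\delta_{x_i}$ and $\mu=\mu_{[N]}$. Suppose that a uniformly random $S\subset[N]$ of size $N/2$ satisfies*

$$\mathbb P\big(W_p(\mu_S,\mu_{S^c})\le r\big)\ge3/4.$$

*If $w\sim\mathrm{Dirichlet}(\kappa,\dots,\kappa)$ with $\kappa\ge1/2$, then*

$$\Big\|W_p\Big(\sum_iw_i\delta_{x_i},\,\mu\Big)\Big\|_q\le Cq\,r.$$

**Lemma 2.** *Let $P_0,Q$ be probability measures on a Polish metric space, and let $P'\sim\mathrm{DP}(aQ)$ with $a\ge n$. For $p\in[1,\infty]$ and finite $q\in[1,p]$,*

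$$\|W_p(P',P_0)\|_q\le W_p(Q,P_0)+Cq\,r_n(P_0).$$

**Lemma 3.** *For $n\ge2$, $p<\infty$, $P_0\in\mathcal P_d$ and every data set, the variance of $W_p^p(P,P_0)$ under $\Pi_n$ is at most $2d^p/n$.*

*Proof of Theorem 1.* Put $Q=(1-\lambda_n)\hat P_n+\lambda_nG_n$ and draw $P'\sim\mathrm{DP}((n+A_n)Q)$. This is the Dirichlet process posterior. By convexity,

$$W_p\big(Q,(1-\lambda_n)P_0+\lambda_nG_n\big)\le W_p(\hat P_n,P_0).$$

Lemma 2 and the triangle inequality now give the statement on Polish spaces. On the cube, the histogram $P$ with the same bin masses as $P'$ has law $\Pi_n$, and $W_p(P,P')\le\sqrt d/b_n$. This proves (a).

For (b), write $P'=(1-V)B_w+VP''$. Here $V\sim\mathrm{Beta}(A_n,n)$, $P''\sim\mathrm{DP}(A_nG_n)$, and $B_w=\sum_iw_i\delta_{Y_i}$ with $w$ uniform on the simplex. Since $\mathbb EV=\lambda_n$, we have $V\le10\lambda_n$ with probability at least $9/10$. On that event $W_p(P,B_w)\le h_n$.

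The set $\{w:W_p(B_w,P_0)<W_p(\hat P_n,P_0)\}$ is convex and omits the centroid of the simplex. It therefore lies on one side of a hyperplane through the centroid, or is empty if $n=1$. Each side of such a hyperplane contains at least a fraction $1/e$ of the volume (Grünbaum, 1960). Hence the probability in (b) is at least $1/e-1/10>1/4$. $\square$

## 5 Using Prior Information

The prior enters the upper bound only through

$$\beta_n(P_0)\le\sqrt d/b_n+\lambda_n^{1/p}\,W_p(G_n,P_0).$$

An accurate prior guess can therefore carry a large weight without harming the rate. Since Theorem 1 holds for each data set, the bins and prior may be chosen from the data. They may also be given a hyperprior, in which case (a) holds with the supremum of $\beta_n$ over its support.

Without prior information, take $b_n=n$ and equal parameters with $A_n=1$. At most $n$ bins are occupied, so the posterior is cheap to store. This prior uses neither $p$ nor any knowledge of $P_0$. Corollary 1 gives it the following rates in probability.

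1. **Low entropy.** Suppose the support of $P_0$ can be covered by $O(\tau^{-s})$ balls of radius $\tau$, where $s>2p$. Then $\mathbb EW_p(\hat P_n,P_0)\lesssim n^{-1/s}$ (Boissard & Le Gouic, 2014) and $\beta_n\lesssim n^{-1/p}$. The posterior contracts at rate $n^{-1/s}$ without knowledge of $s$. Jacobs et al. (2025, Section 7) ask for adaptation of this kind.

2. **The case $p=\infty$.** Suppose $d\ge2$ and $P_0$ has a density bounded away from $0$ and $\infty$. García Trillos & Slepčev (2015) show that $W_\infty$ between two such densities is at most a constant times their uniform distance, so $\beta_n\lesssim1/n$. Their rates for $\hat P_n$ then become PCRs under $W_\infty$. These are $n^{-1/2}\log^{3/4}n$ for $d=2$ and $(\log n/n)^{1/d}$ for $d\ge3$.

3. **Large finite $p$.** Suppose in addition that the density is Lipschitz and $d\ge3$. The Knothe–Rosenblatt map makes $P_0$ a Lipschitz image of the uniform law. The result of Goldman & Trevisan (2021) quoted in Section 1 then gives the PCR $n^{-1/d}$ for every finite $p$. When $2p>d$, this is polynomially faster than the minimax rate over $\mathcal P_d$.

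## 6 Proofs of Auxiliary Lemmas

### 6.1 Technical Tools

Fix $p<\infty$, an even $N\ge4$, a number $R>0$ and a pseudometric $\rho$ on $[N]$. We regard nonnegative vectors as measures on $[N]$, with $\mathbf 1$ the counting measure. Let $S$ be a uniformly random subset of size $N/2$. We call $\rho$ *$R$-balanced* if the event

$$\mathcal G:=\{W_p(\mathbf 1_S,\mathbf 1_{S^c})\le R\}$$

has probability at least $3/4$.

The first tool gathers the points into blocks, few of which have size below $p$. This is what makes the final constant independent of $p$. The greedy step is a standard device for clustering with a minimum cluster size (compare Aggarwal et al., 2010).

**Lemma 4** (Blocks). *If $\rho$ is $R$-balanced, there are a partition $B_1,\dots,B_J$ of $[N]$ and a map $\phi:[N]\to[N]$, constant on each block, such that*

$$\sum_i\rho(i,\phi(i))^p\le(CR)^p,\qquad\max_j|B_j|\le4p,\qquad\sum_{j:|B_j|<p}4^{-|B_j|}\le4.\tag{2}$$

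*Proof.* A set of size $m\le N/2$ misses $S$ with probability $\prod_{l=0}^{m-1}\frac{N/2-l}{N-l}$. The factors decrease, and the product is at least $4^{-N/2}$ when $m=N/2$. Hence this probability is at least $4^{-m}$. Also, the events that two disjoint sets miss $S$ have nonpositive covariance. On $\mathcal G$ we have

$$\sum_i\rho(i,S)^p\le R^p.\tag{3}$$

Let $k=\min(\lceil p\rceil,N/2)\le2p$. For each $i$, list the indices by distance from $i$, beginning with $i$. Let $\ell(i)$ be the smaller of $R$ and the distance to the $k$th index in this list. Then $\ell$ is 1-Lipschitz, and fewer than $k$ indices lie at distance less than $\ell(i)$ from $i$.

Put $U_i=\{j:\rho(i,j)<\ell(i)/2\}$. If $j\in U_i$, then $\rho(i,j)<\ell(j)$. So each index lies in fewer than $k$ of these sets, and each $U_i$ meets at most $k^2$ of them. Consequently

$$Z:=\sum_i\ell(i)^p\,\mathbb I(S\cap U_i=\emptyset)\quad\text{satisfies}\quad\operatorname{Var}Z\le k^2R^p\,\mathbb EZ.$$

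By (3), $Z\le2^pR^p$ with probability at least $3/4$. Chebyshev's inequality then forces $\mathbb EZ\le\max(2^{p+1},8k^2)R^p$. Therefore

$$\sum_i\ell(i)^p\le4^k\,\mathbb EZ\le(CR)^p.$$

Let $V_i$ consist of those of the first $k$ indices in the list of $i$ that are within distance $R$ of $i$. All of them are within distance $\ell(i)$. Scan the indices in nondecreasing order of $\ell$, and call $i$ a centre if $V_i$ is disjoint from $V_j$ for every earlier centre $j$.

Set $\phi=j$ on $V_j$ for each centre $j$. For any remaining $i$, let $\phi(i)$ be an earlier centre $j$ with $V_j\cap V_i\ne\emptyset$, so that $\rho(i,\phi(i))\le2\ell(i)$. Then $\sum_i\rho(i,\phi(i))^p\le(k+2^p)\sum_i\ell(i)^p$, which gives the first bound in (2).

If $|V_j|<k$, then $V_j$ is the whole closed ball of radius $R$ about $j$. By (3) it meets $S$ on $\mathcal G$. Let $Z'$ count the centres with $|V_j|<k$ and $S\cap V_j=\emptyset$. Then $\operatorname{Var}Z'\le\mathbb EZ'$ and $\mathbb P(Z'=0)\ge3/4$, so $\mathbb EZ'\le4/3$. Thus the sum of $4^{-|V_j|}$ over centres with $|V_j|<k$ is at most $4/3$.

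Keep each fibre of $\phi$ of size below $k$ as a block. These contribute at most $4/3$ to the last sum in (2). Cut the other fibres into blocks with sizes in $[k,2k)$. Such blocks have size at least $p$ unless $k=N/2$, in which case there are at most two of them. $\square$

The second tool arranges the blocks along a short path. The passage from a tree to a path goes back to Sekanina (1960).

**Lemma 5** (Ordering). *If $\rho$ is $R$-balanced and vanishes within each block of a partition, the blocks can be numbered so that $\sum_j\rho(B_j,B_{j+1})^p\le(CR)^p$.*

*Proof.* Join two blocks when their distance is at most $\tau$, and let $m(\tau)$ be the number of components. A minimum spanning tree on the blocks has exactly $m(\tau)-1$ edges longer than $\tau$.

A nonempty proper subset $U\subset[N]$ is split evenly by $S$ with probability at most $2/3$. This is trivial if $|U|$ is odd. If $|U|=2l$, each of the values $l\pm1$ of $|U\cap S|$ has probability $\frac{l(N/2-l)}{(l+1)(N/2-l+1)}\ge\frac14$ times that of the value $l$. So with probability at least $1/12$, $\mathcal G$ occurs and $U$ is split unevenly.

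In any coupling of $\mathbf 1_S$ and $\mathbf 1_{S^c}$, the mass moved farther than $\tau$ is at least half the number of unevenly split components. Hence

$$R^p\ge\mathbb E\big[\mathbb I_{\mathcal G}\,W_p^p(\mathbf 1_S,\mathbf 1_{S^c})\big]\ge\frac1{24}\int_0^\infty(m(\tau)-1)\,p\tau^{p-1}\,\mathrm d\tau.$$

The integral is the sum of the $p$th powers of the edge lengths of the tree.

Walk around the tree in depth-first order. List vertices of even depth at their first visit and those of odd depth at their last visit. Every step from odd to even depth lists a vertex at one of its ends, so consecutive listings are at most three steps apart. Each edge is walked twice. The required sum is thus at most $2\cdot3^{p-1}\cdot24R^p$. $\square$

The third tool bounds $W_p$ by a seminorm. Let $K$ be the set of differences $\gamma_1-\gamma_2$, where $\gamma$ is a nonnegative measure on $[N]^2$ with marginals $\gamma_1,\gamma_2\le\mathbf 1$ and $\int\rho^p\,\mathrm d\gamma\le R^p$. This is a symmetric convex body in the space of vectors with sum zero. For $y\in\mathbb R^N$ with coordinate average $\bar y$, put

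$$\|y\|_K:=\inf\{\tau>0:y-\bar y\mathbf 1\in\tau K\}.$$

Let $\zeta=(\zeta_i)$ be a vector of independent uniform signs.

**Lemma 6** (Linearization). *(a) If $g\ge\frac12\mathbf 1$, then $W_p(g,\bar g\mathbf 1)\le(2\|g\|_K+1)R$.*

*(b) If $\rho$ is $R$-balanced, then $(\mathbb E\|\zeta\|_K^t)^{1/t}\le C\sqrt t$ for $t\ge1$, and $\|u\|_K\le16$ for every probability vector $u$.*

*Proof.* (a) Divide the segment from $g$ to $\bar g\mathbf 1$ into $\lfloor2\|g\|_K\rfloor+1$ equal steps. Each step has the form $y\mapsto y-\gamma_1+\gamma_2$, where $\gamma_1\le\frac12\mathbf 1\le y$ and $\int\rho^p\,\mathrm d\gamma\le R^p$. Moving $\gamma_1$ by $\gamma$ and leaving the rest of $y$ in place shows that the step has $W_p$-length at most $R$.

(b) We adapt the spectral argument of Latała & Oleszkiewicz (1994) to the vector $\sigma=\mathbf 1_S-\mathbf 1_{S^c}$. Let $\sigma^{ij}$ be $\sigma$ with coordinates $i,j$ exchanged, and put $\mathcal LF(\sigma)=\sum_{i<j}(F(\sigma)-F(\sigma^{ij}))$. This self-adjoint operator has eigenvalues $l(N+1-l)$ for $0\le l\le N/2$. The eigenspaces for $l=0$ and $l=1$ are the constants and the linear functions (Diaconis & Shahshahani, 1987).

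Take $F(\sigma)=\|\sigma\|_K$. Since $\sum_{i<j}\sigma^{ij}=\big(\binom N2-N\big)\sigma$, the triangle inequality gives $\mathcal LF\le NF$. As $F$ is even, it is orthogonal to the linear functions. Hence

$$2(N-1)\operatorname{Var}F\le\mathbb E[F\,\mathcal LF]\le N\,\mathbb EF^2,$$

and so $\mathbb EF^2\le3(\mathbb EF)^2$. The Paley–Zygmund inequality gives $\mathbb P(F>\mathbb EF/8)\ge49/192>1/4$. Since $F\le1$ on $\mathcal G$, we get $\mathbb EF\le8$.

The exchangeable vector $(\zeta-\bar\zeta\mathbf 1)/2$ lies in $\{y\in[-1,1]^N:\bar y=0\}$. Because $N$ is even, this polytope is the convex hull of the possible values of $\sigma$. Averaging over permutations gives $\mathbb E\|\zeta\|_K\le2\,\mathbb EF\le16$. The moment bound follows from Kahane's inequality $(\mathbb E\|\zeta\|_K^t)^{1/t}\le C\sqrt t\,\mathbb E\|\zeta\|_K$ (Ledoux & Talagrand, 1991, Chapter 4).

Finally, the $i$th unit vector equals $\mathbb E[\zeta_i\zeta]$, so its seminorm is at most $16$. Convexity gives the last claim. $\square$

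The last tool is a form of the classical comparison principle (Ledoux & Talagrand, 1991, Lemma 4.6).

**Lemma 7** (Comparison). *Let $m\in\mathbb N$ and $\theta>0$. Suppose that $|X|\le\theta m$ and $\mathbb P(|X|>x)\le8e^{-x^2/(\theta^2m)}$ for all $x\ge0$. Then, for every convex $\Phi:\mathbb R\to\mathbb R$,*

$$\mathbb E\,\Phi(X-\mathbb EX)\le\mathbb E\,\Phi\Big(C\theta\sum_{i=1}^m\zeta_i\Big).$$

*Proof.* The sum $\Sigma=\sum_{i\le m}\zeta_i$ satisfies $\mathbb P(|\Sigma|\ge cx)\ge ce^{-x^2/m}$ for $0\le x\le m$, with an absolute $c\in(0,1)$ (Montgomery-Smith, 1990). Let $\omega$ be an independent Bernoulli variable with mean $c/8$. Then $\omega|X|$ is stochastically smaller than $\theta|\Sigma|/c$. With an independent sign $\zeta_0$, symmetrization and Jensen's inequality give

$$\mathbb E\,\Phi(X-\mathbb EX)\le\mathbb E\,\Phi(2\zeta_0|X|)\le\mathbb E\,\Phi(16c^{-1}\zeta_0\,\omega|X|)\le\mathbb E\,\Phi(16c^{-2}\theta\Sigma).$$

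The last step uses that $x\mapsto\mathbb E\,\Phi(\zeta_0x)$ is nondecreasing on $[0,\infty)$. $\square$

### 6.2 Proof of Lemma 1

The case $N=2$ is immediate, so let $N\ge4$. We may assume $r>0$. The pseudometric $\rho(i,j):=\rho(x_i,x_j)$ is $R$-balanced for $R=N^{1/p}r$, and we must show

$$\|W_p(Nw,\mathbf 1)\|_q\le CqR.\tag{4}$$

We will move the weights a short distance to a bounded vector $g$ whose fluctuations are dominated by random signs.

**Step 1: Reduction.** Apply Lemma 4, and put $\rho'(i,j)=\rho(\phi(i),\phi(j))$ and $e_i=\rho(i,\phi(i))$. By Minkowski's inequality, replacing $\rho$ by $\rho'$ changes $W_p(y,y')$ by at most

$$\Big(\sum_iy_ie_i^p\Big)^{1/p}+\Big(\sum_iy_i'e_i^p\Big)^{1/p}.$$

Thus $\rho'$ is $CR$-balanced. Since $\mathbb E[Nw_i]=1$ and $q\le p$, the left side of (4) changes by at most $CR$.

Replace $\rho$ by $\rho'$, apply Lemma 5, and enlarge $R$ by an absolute factor. We may now assume that $\rho$ is $R$-balanced, that it vanishes within blocks whose sizes satisfy (2), and that

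$$\sum_j\rho(B_j,B_{j+1})^p\le R^p.\tag{5}$$

By integration of tails, it suffices to prove

$$\mathbb P\big(W_p(Nw,\mathbf 1)>CtR\big)\le Ce^{-t}\qquad(t\ge1).\tag{6}$$

Fix $t$ and put $L=\lceil C_1t\rceil$. Choose the absolute constant $C_1$ so large that

$$256\exp\big(-(3/2)^sL/512\big)\le\eta_s:=e^{-t}\,6^{-s-2}/L\qquad\text{for all }s\ge0.\tag{7}$$

By (5), the diameter of $[N]$ is at most $J^{1-1/p}R$. Since $N\le4pJ$, we always have $W_p(Nw,\mathbf 1)\le4JR$. This proves (6) if $J<L$, so assume $J\ge L$.

**Step 2: Construction of $g$.** Group consecutive blocks into *leaves* of between $L$ and $2L$ blocks. These are the nodes of level $0$. Form level $s+1$ by joining consecutive nodes of level $s$ in groups of two or three, until only the root $o=[N]$ remains.

For a node $v$, write $s(v)$ for its level, $v^+$ for its parent and $\Delta_v$ for its diameter. Let $m_v$ be the size of its smallest block, and put $u_v=\mathbf 1_v/|v|$. A node of level $s$ contains between $2^sL$ and $2\cdot3^sL$ blocks. Thus (5) and Hölder's inequality give

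$$\sum_{s(v)=0}\Delta_v^p\le(2L)^{p-1}R^p,\qquad\sum_{v\ne o,\ s(v)=s}\Delta_{v^+}^p\le(3^{s+2}LR)^p.\tag{8}$$

Write $Nw=\xi/\bar\xi$, where the $\xi_i$ are independent Gamma variables with shape $\kappa$ and mean one. Since $\kappa\ge1/2$,

$$\mathbb Ee^{\tau(\xi_i-1)}\le e^{2\tau^2}\qquad(|\tau|\le1/4).\tag{9}$$

Put $\theta_s=\frac18(3/4)^s$, and give a node $v$ of level $s$ the capacity

$$c_v:=\theta_s|v|\ge(3/2)^sLm_v/8.$$

Each node receives an input $I_v$, keeps a deposit $D_v$, and passes the overflow $X_v$ to its parent:

$$D_v:=\max\big(-c_v,\min(I_v,c_v)\big),\qquad X_v:=I_v-D_v.$$

The input of a leaf is $\sum_{i\in v}(\xi_i-1)$. The input of any other node is the sum of the overflows of its children. This is a signed version of the recursion for parking on trees (see Goldschmidt & Przykucki, 2019). Define

$$g:=\mathbf 1+\sum_vD_vu_v.$$

Since $\sum_s\theta_s=1/2$, every coordinate of $g$ lies in $[1/2,3/2]$. Variables attached to different nodes of one level are independent.

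**Step 3: Overflow is rare.** We claim that

$$\mathbb Ee^{(|I_v|-c_v)/32}\le8e^{-c_v/64}.\tag{10}$$

For a leaf, (9) gives $\mathbb Ee^{|I_v|/32}\le2e^{|v|/512}=2e^{c_v/64}$, which suffices. The right side of (10) is at most $1$ by (7). As $|X_v|=(|I_v|-c_v)_+$, the claim at $v$ implies $\mathbb Ee^{|X_v|/32}\le2$. By independence of the children, a node above the leaves then satisfies

$$\mathbb Ee^{|I_v|/32}\le8.\tag{11}$$

This proves (10) by induction. From (7) and (10),

$$\max\big\{\mathbb P(X_v\ne0),\ \mathbb E|X_v|\big\}\le256e^{-c_v/64}\le\eta_{s(v)}^{\,m_v}.\tag{12}$$

Call $v$ *light* if $m_v<p$ and *heavy* otherwise. We have $\eta_s^m\le4\eta_s4^{-m}$ for $m\ge1$, and distinct nodes of one level contain distinct blocks. So (2) gives

$$\sum_{v\text{ light}}\eta_{s(v)}^{\,m_v}\le16\sum_s\eta_s\le e^{-t}.\tag{13}$$

For heavy nodes, (8) and (12) give

$$\sum_{v\ne o\text{ heavy}}(s(v)+2)\,\Delta_{v^+}^p\,\mathbb E|X_v|\le\sum_s(s+2)(3^{s+2}LR\,\eta_s)^p\le2e^{-t}R^p.\tag{14}$$

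Let $\mathcal E$ be the event that $X_v=0$ at the root and at every light node, and that

$$\sum_{v\ne o}(s(v)+2)\,\Delta_{v^+}^p|X_v|\le R^p.$$

By (12)–(14) and Markov's inequality, $\mathbb P(\mathcal E)\ge1-4e^{-t}$.

**Step 4: Moving $\xi$ to $g$.** The deposits at $v$ and its descendants sum to $\xi(v)-|v|-X_v$. Hence

$$\xi(v)-g(v)=X_v-\sum_{v'\supsetneq v}D_{v'}\,|v|/|v'|.\tag{15}$$

In particular, $\xi$ and $g$ have equal mass on $\mathcal E$. As in the multiresolution bound of Weed & Bach (2019, Proposition 1), match as much mass as possible within each leaf, then within each node of level $1$, and so on. The mass left unmatched in $v$ is $|\xi(v)-g(v)|$, so

$$W_p^p(\xi,g)\le\sum_{s(v)=0}g(v)\Delta_v^p+\sum_{v\ne o}\Delta_{v^+}^p\,|\xi(v)-g(v)|.$$

A leaf has $g(v)\le12pL$, so by (8) the first sum is at most $(12LR)^p$.

Insert (15) into the second sum. A node $v'$ has $s(v')$ levels below it, so its deposit contributes at most $s(v')\Delta_{v'}^p|D_{v'}|$. Above the leaves, $|D_{v'}|\le\sum_{v:v^+=v'}|X_v|$. The second sum is therefore at most $\sum_{v\ne o}(s(v)+2)\Delta_{v^+}^p|X_v|$. We conclude that

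$$W_p(\xi,g)\le13LR\qquad\text{on }\mathcal E.\tag{16}$$

**Step 5: The seminorm of $g$.** We start with the mean. Leaf inputs are centred, so

$$\mathbb Eg=\mathbf 1-(\mathbb EX_o)u_o+\sum_{v\ne o}(\mathbb EX_v)(u_{v^+}-u_v).$$

The first two terms are constant vectors and have seminorm zero. The light nodes contribute at most $32$, by (12), (13) and Lemma 6(b).

The sum over heavy nodes equals $\gamma_1-\gamma_2$ for $\gamma=\sum_{v\ne o\text{ heavy}}|\mathbb EX_v|\,u_{v^+}\otimes u_v$, with the two factors exchanged when $\mathbb EX_v<0$. The marginals of $\gamma$ have coordinates at most $3\sum_s\eta_s\le1$. Its cost is at most $R^p$ by (14). So this sum lies in $K$, and $\|\mathbb Eg\|_K\le33$.

For the fluctuations, we have $|D_v|\le c_v$ and

$$\mathbb P(|D_v|>x)\le8e^{-x^2/(64c_v)}\qquad(x\ge0).$$

Only $x\le c_v$ needs checking. For leaves, use (9) with $\tau=\pm x/(4|v|)$. For other nodes, use (11).

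Thus Lemma 7 applies to $D_v$ with $m=|v|$ and $\theta=8\sqrt{\theta_{s(v)}}$. Applying it to the independent deposits of level $s$, one at a time, gives

$$\mathbb E\Big\|\sum_{s(v)=s}(D_v-\mathbb ED_v)u_v\Big\|_K^t\le(C\sqrt{\theta_s})^t\,\mathbb E\Big\|\sum_{s(v)=s}\Big(\sum_{i\in v}\zeta_i\Big)u_v\Big\|_K^t\le(C\sqrt{\theta_s})^t\,\mathbb E\|\zeta\|_K^t.$$

The last step is Jensen's inequality, since the middle vector is the conditional mean of $\zeta$ given its sums over the nodes of level $s$.

Because $\sum_s\sqrt{\theta_s}<\infty$, Minkowski's inequality and Lemma 6(b) give $(\mathbb E\|g\|_K^t)^{1/t}\le C\sqrt t$. By Markov's inequality, $\|g\|_K\le C\sqrt t$ with probability at least $1-e^{-t}$.

**Step 6: Conclusion.** On $\mathcal E$ we have $\bar\xi=\bar g\ge1/2$. By (16), Step 5 and Lemma 6(a), with probability at least $1-5e^{-t}$,

$$W_p(Nw,\mathbf 1)=\bar\xi^{-1/p}\,W_p(\xi,\bar\xi\mathbf 1)\le2\big(13L+2\|g\|_K+1\big)R\le CtR.$$

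This is (6). $\square$

### 6.3 Proof of Lemma 2

Both terms on the right side are nondecreasing in $p$. By monotone convergence it suffices to treat $p<\infty$, and we may assume that both terms are finite.

Put $r=r_n(P_0)$ and $N=2n$. Draw $N$ independent points from $P_0$ and an independent random half $S$. With probability at least $3/4$, both $\mu_S$ and $\mu_{S^c}$ lie within distance $r$ of $P_0$. Fix points $x_1,\dots,x_N$ for which this event has conditional probability at least $3/4$. They satisfy the hypothesis of Lemma 1 with $2r$, and $W_p(\mu,P_0)\le r$ by convexity.

Following Nguyen (2016), we couple two Dirichlet processes by coupling their means. Choose a probability measure $\gamma$ on $\mathcal X\times[N]$ with marginals $Q$ and the uniform law, such that $\int\rho(x,x_i)^p\,\mathrm d\gamma=W_p^p(Q,\mu)$. Draw $\Gamma\sim\mathrm{DP}(a\gamma)$. Its marginals are $P'\sim\mathrm{DP}(aQ)$ and $w\sim\mathrm{Dirichlet}(a/N,\dots,a/N)$. Since $\mathbb E\Gamma=\gamma$,

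$$\Big\|W_p\Big(P',\sum_iw_i\delta_{x_i}\Big)\Big\|_p\le W_p(Q,\mu)\le W_p(Q,P_0)+r.$$

As $a/N\ge1/2$ and $q\le p$, Lemma 1 and the triangle inequality finish the proof. $\square$

### 6.4 Proof of Lemma 3

Changing $P$ by $\tau$ in total variation changes $W_p^p(P,P_0)$ by at most $d^{p/2}\tau$. To see this, keep the optimal plan on the common mass and move the rest arbitrarily.

Put $a=n+A_n$. The vector of posterior bin masses is the normalized sum of $n$ i.i.d. vectors with independent $\mathrm{Gamma}(\alpha_j^*/n)$ coordinates. Deleting the $i$th vector changes $P$ in total variation by at most that vector's share $w_i\sim\mathrm{Beta}(a/n,a-a/n)$ of the total mass. The Efron–Stein inequality bounds the variance by

$$d^p\sum_i\mathbb Ew_i^2=d^p\,\frac{a/n+1}{a+1}\le\frac{2d^p}n.\qquad\square$$

## 7 Conclusions

Above an explicit bias level, the Bayesian Histogram has the same Wasserstein rates as the empirical measure at every distribution. The upper bound has an absolute constant and extends to $W_\infty$ and to Dirichlet processes on Polish spaces. Any convergence rate for the empirical measure that dominates the bias is therefore a posterior contraction rate.

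The lower bound also shows that a fine histogram with a weak prior cannot use smoothness to beat the empirical measure. The question of Jacobs et al. (2025) on adaptation to smoothness calls for a different prior, and we do not address it.

## 8 Appendix

### 8.1 Proof of Corollary 1

Put $T_n=W_p(\hat P_n,P_0)/\epsilon_n$. If $T_n$ is bounded in either sense, then $r_n(P_0)\lesssim\epsilon_n$. Theorem 1(a) with $q=1$ and Markov's inequality give

$$\Pi_n\big(W_p(P,P_0)\ge M_n\epsilon_n\big)\lesssim(T_n+1)/M_n,$$

which proves sufficiency.

Conversely, whenever this posterior probability is below $1/4$, Theorem 1(b) gives $T_n\le M_n+O(1)$. If that holds with probability tending to one for every $M_n\to\infty$, then $T_n$ is bounded in probability.

For the almost sure statement, suppose that $T_n$ is unbounded with probability $2\eta>0$. Choose $n_1<n_2<\cdots$ with $\mathbb P(\max_{n_k<n\le n_{k+1}}T_n>k^2)\ge\eta$, and put $M_n=k$ on the $k$th interval. Then $T_n>M_n^2$ infinitely often with probability at least $\eta$, a contradiction. $\square$

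### 8.2 Proof of Corollary 2

**Upper bounds.** Put $\tau_n=\sqrt d\,\big(\frac{\log n}{2n}\big)^{1/2p}$ and fix $\eta\in(0,1)$. Changing one observation changes $W_p^p(\hat P_n,P_0)$ by at most $d^{p/2}/n$. The lower tail in McDiarmid's inequality gives $\mathbb EW_p^p(\hat P_n,P_0)\le\bar r_n^p+d^{p/2}n^{-1/2}$. The upper tail then shows that, with probability at least $1-n^{-1-\eta}$,

$$W_p^p(\hat P_n,P_0)\le\bar r_n^p+d^{p/2}n^{-1/2}+\sqrt{1+\eta}\;\tau_n^p.$$

By Lemma 3, the posterior probability that $W_p^p(P,P_0)$ exceeds its posterior mean by more than $d^{p/2}n^{-1/2}\log^{1/4}n$ is at most $z_n:=2/\sqrt{\log n}$. Apply Theorem 1(a) with $q=p$. On the event above, posterior mass at least $1-z_n$ lies within distance

$$\big((1+\eta)^{1/2p}+o(1)\big)\tau_n+Cp\,\bar r_n+h_n$$

of $P_0$, where $o(1)$ does not depend on $P_0$. This proves the positive statements in (a) and (b), with $\delta_n=n^{-1-\eta}$.

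**Lower bounds.** Let $\epsilon_n$ be a minimax-conscious PCR for $\Pi_n$. By Theorem 1(b), for large $n$ and every $P_0$,

$$\mathbb P_{P_0}\big(W_p(\hat P_n,P_0)\ge\epsilon_n+h_n\big)\le\delta_n.$$

Hence $\bar r_n\le\epsilon_n+h_n$ for large $n$.

Let $P_0$ put mass $1/2$ on each of two opposite corners. Then $W_p^p(\hat P_n,P_0)$ is distributed as $d^{p/2}|\mathrm{Bin}(n,1/2)/n-1/2|$. By the moderate deviation estimate for the binomial law, this exceeds $\sqrt{1-\eta}\,\tau_n^p$ with probability $n^{-1+\eta+o(1)}$. Summability gives $\delta_n<1/n$ infinitely often, so

$$\epsilon_n+h_n\ge(1-\eta)^{1/2p}\,\tau_n\qquad\text{for infinitely many }n.\tag{17}$$

This completes (b).

For (a) it remains to bound $h_n$. Every histogram is at distance at least $1/(2b_n)$ from the point mass at the origin, so $1/b_n\le2\epsilon_n$ for large $n$. One of two opposite corners, say $x$, satisfies $W_p(G_n,\delta_x)\ge\sqrt d/2$. For $P_0=\delta_x$, the functional $W_p^p(P,P_0)$ is linear in $P$ and has posterior mean at least $\lambda_n(\sqrt d/2)^p$. Lemma 3 and Chebyshev's inequality give

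$$\epsilon_n^p\ge\lambda_n(\sqrt d/2)^p-2d^{p/2}n^{-1/2}$$

for large $n$. Thus $h_n\lesssim\epsilon_n+n^{-1/2p}$. Together with (17) and the bound on $\bar r_n$, this gives $\epsilon_n^*\lesssim\epsilon_n+n^{-1/2p}$ along a subsequence. Since $n^{-1/2p}=o(\epsilon_n^*)$, part (a) follows.

For (c), take the two laws on a pair of opposite corners that give the first corner mass $1/2\pm y$, where $y=\frac14\sqrt{\log n/n}$. Their distance is $\sqrt d\,(2y)^{1/p}$. If this exceeds $2\epsilon_n$ and $z_n<1/2$, the posterior yields a test between them with both error probabilities at most $\delta_n$. Le Cam's inequality gives $2\delta_n\ge\frac12(1-4y^2)^n\sim\frac12n^{-1/4}$. Since $\delta_n$ is summable, this cannot hold for all large $n$. $\square$
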